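# Distributed Model Predictive Control for Aperiodic Cooperation of Multi-Agent Systems: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous, nonlinear, constrained agents whose cooperative goal is given by smooth convex costs on the links of a graph. The costs may change arbitrarily over time. No period or model is known, and each link sees its own cost $H\ge0$ steps ahead. Assuming that the usual conditions of model predictive control (MPC) for tracking periodic references hold uniformly in the period, we construct a distributed MPC scheme that satisfies the agents' constraints and communicates once per time step. Its long-run root-mean-square cooperation error exceeds that of the best trajectory in hindsight by at most $C\min\{\eta^{1/3},1/(H+1)\}$. Here, $\eta$ is the mean entropy rate of the link costs, and $C$ does not depend on the network. The comparison is with trajectories whose finite pieces are close to admissible periodic references. In the worst case over networks, this order is optimal even for centralised controllers. In particular, achievable goals of zero entropy are achieved in time average, using messages of growing length. Conversely, every finite-valued stationary source of positive entropy generates an achievable goal for which this is impossible with finite preview.

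*Keywords:* Predictive control, distributed MPC, multi-agent systems, cooperative control, entropy, fundamental limitations

## 1. Introduction

Many tasks of multi-agent systems require the agents to keep moving in a coordinated way, e.g. to hold a changing formation or to share a fluctuating load. Distributed model predictive control (MPC) is a natural tool for such tasks, since each agent can account for its own nonlinear dynamics and constraints.

MPC with artificial references was introduced for constant references by Limon et al. (2008) and extended to periodic ones by Limon et al. (2016) and J. Köhler et al. (2020). The starting point of this paper is the scheme of M. Köhler et al. (2023), in which agents exchange artificial periodic references once per time step and thereby find a cooperative trajectory themselves. M. Köhler et al. (2025) add coupling constraints and transient performance bounds, at the price of solving a network-wide problem in each step. Han et al. (2026) treat consensus on periodic references over switching networks.

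In these cooperative schemes, all agents share a period or a signal model that is fixed in advance. This mirrors the internal model principle for linear synchronisation (Wieland et al., 2011), and it is restrictive. If the links have different periods, the common period is their least common multiple. If two frequencies are incommensurable, there is none.

Arbitrarily varying costs are studied in online optimisation with predictions (M. Lin et al., 2012; Chen et al., 2016; Li et al., 2021). The results for networks by Y. Lin et al. (2022) and Bhuyan et al. (2024) assume that every agent has a strongly convex cost of its own. This excludes goals such as synchronisation, which leave the choice of the trajectory to the agents.

In contrast to these works, we ask which property of a dynamic goal makes cooperation possible at all. The answer is its entropy. Consider smooth convex link costs with mean entropy rate $\eta$ and preview $H$, and agents that satisfy the tracking assumptions of the periodic theory uniformly in the period. We measure the long-run root-mean-square error over links and time, in excess of the best trajectory in hindsight from the class in Assumption 3. In the worst case over networks, the smallest attainable excess is of order

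$$\min\Big\{\eta^{1/3},\frac1{H+1}\Big\}.$$

The upper bound is attained by one distributed MPC scheme that knows neither $\eta$ nor a model of the costs (Theorem 3). The lower bound holds even for centralised controllers that know how the costs are generated (Theorem 4). For finite-valued stationary ergodic sources, zero entropy is necessary and sufficient for all achievable goals driven by the source to be achieved in time average (Theorems 3 and 5). We are not aware of an earlier bound of this kind for cooperative control.

The idea is to use a periodic reference as a container for a finite piece of an aperiodic plan. Each link forecasts only its own cost. The agents negotiate overlapping plans of length proportional to $T$ and fade slowly from one to the next. Negotiation and fading cause an error of order $1/T$, and wrong forecasts cause one of order $\sqrt{T\eta}$. Balancing the two gives the cube root.

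Several ingredients are borrowed. The fading is a variant of averaging fixed horizon control (M. Lin et al., 2012), whose sensitivity to forecast errors is studied by Chen et al. (2016). Li et al. (2021) use the preview time for accelerated gradient steps. The forecasts follow the method of analogues (Lorenz, 1969), and the connection between entropy and predictability is classical (Feder et al., 1992).

### 1.1 Notation

We write $\mathbb I_{a:b}=\{a,\dots,b\}$ and $\|x\|_Q^2=x^\top Qx$. For a sequence $y$, let $\|y\|_\infty=\sup_t\|y(t)\|$. References are indexed by absolute time, and a $T$-periodic sequence in $\mathbb R^p$ is identified with a vector in $\mathbb R^{pT}$. The Euclidean projection onto $\mathcal Y$ is $P_{\mathcal Y}$. Entropies are measured with the natural logarithm.

## 2. Multi-agent system

There are $m\ge2$ agents

$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t))\in\mathbb R^p, \tag{1}$$

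with continuous $f_i$ and compact constraints $(x_i(t),u_i(t))\in\mathcal Z_i$. On $\mathcal Z_i$, we have $\|h_i\|\le D$. The agents are the vertices of a connected undirected graph $(\mathcal V,\mathcal E)$, in which agent $i$ has degree $d_i$. In each time step, every agent sends one message to its neighbours, which arrives within that step.

**Definition 1.** Let $\mathbb B=\{(y,y')\in\mathbb R^{2p}\mid\|y\|,\|y'\|\le D\}$. Let $\mathcal W$ be the set of convex functions $V:\mathbb R^{2p}\to\mathbb R_{\ge0}$ with $L$-Lipschitz gradient and $V\le1$ on $\mathbb B$. A *cooperative goal* is a family $V_e^t\in\mathcal W$, $e\in\mathcal E$, $t\in\mathbb N_0$. Its mean cost and the *cooperation error* of an output trajectory are

$$V^t(y)=\frac1{|\mathcal E|}\sum_{e=\{i,j\}\in\mathcal E}V_e^t(y_i,y_j),\qquad E_\tau(y)=\Big(\frac1\tau\sum_{t=0}^{\tau-1}V^t(y(t))\Big)^{1/2}.$$

The goal has *preview* $H\in\mathbb N_0$ if, at time $t$, both ends of $e$ know $V_e^s$ for $s\le t+H$.

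The bound $V\le1$ is a normalisation. A typical link cost is a multiple of $\|y_i-y_j-o_{ij}(t)\|^2$ with a changing offset $o_{ij}$.

Every $V\in\mathcal W$ satisfies $\|\nabla V\|^2\le2LV$, so $\sqrt V$ is Lipschitz with constant $\sqrt{L/2}$. Minkowski's inequality gives

$$\Big|\sqrt{V^t(y)}-\sqrt{V^t(\hat y)}\Big|^2\le\frac{L}{2|\mathcal E|}\sum_id_i\|y_i-\hat y_i\|^2\le L\max_i\|y_i-\hat y_i\|^2. \tag{2}$$

We identify costs that agree on $\mathbb B$ and use the norm $\|V\|_{\mathbb B}=\max_{\mathbb B}|V|$. Then $\mathcal W$ is compact by the Arzelà–Ascoli theorem. The entropy of an individual sequence is defined in the usual way, cf. Weiss (2000).

**Definition 2.** Let $S$ be the shift on $\mathcal W^{\mathbb N_0}$ and $v_e=(V_e^t)_{t\ge0}$. The *entropy* $\eta_e\in[0,\infty]$ of link $e$ is the supremum of the Kolmogorov–Sinai entropies $\mathrm{ent}(\mu,S)$ over all weak limit points $\mu$ of the empirical distributions of $v_e,Sv_e,\dots,S^{\tau-1}v_e$. The entropy of the goal is $\eta=|\mathcal E|^{-1}\sum_e\eta_e$.

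Standard facts (Walters, 1982) give the following bounds.

- If $V_e^t$ is a continuous output of a continuous autonomous system on a compact metric space, $\eta_e$ is at most the topological entropy of that system.
- If $v_e$ takes finitely many values, $\eta_e$ is at most the exponential growth rate of the number of its distinct words of a given length.
- If $v_e$ is drawn from a finite-valued stationary ergodic source, $\eta_e$ almost surely equals the entropy rate.

Thus, $\eta=0$ if every link is periodic or quasi-periodic, with unrelated frequencies on different links. This remains true if the costs are altered on a set of times of density zero.

## 3. Distributed MPC scheme

We first state the conditions on the references. They follow Assumptions 1–3 of M. Köhler et al. (2023), but cover all periods in $\mathcal T=\{T_0,2T_0,4T_0,\dots\}$ with common constants, and they measure Lipschitz continuity in the supremum norm. Here, $T_0\ge4$ is a power of two. The stage cost is $\ell_i(x,u,r)=\|x-x^{\mathrm r}\|_{Q_i}^2+\|u-u^{\mathrm r}\|_{R_i}^2$, where $r=(x^{\mathrm r},u^{\mathrm r})$ and $Q_i,R_i\succ0$.

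**Assumption 1.** For $T\in\mathcal T$, agent $i$ has a non-empty, compact and convex set $\mathcal Y_{T,i}$ of $T$-periodic output trajectories, and $\mathcal Y_{T,i}\subseteq\mathcal Y_{2T,i}$. Each $y\in\mathcal Y_i=\bigcup_T\mathcal Y_{T,i}$ is the output of an associated periodic trajectory $r=(x^{\mathrm r},u^{\mathrm r})$ of (1) in $\mathcal Z_i$. There are $L_g,L_h>0$ such that

$$\|x^{\mathrm r}(t)-\hat x^{\mathrm r}(t)\|_{Q_i}\le L_g\|y-\hat y\|_\infty,\qquad\|h_i(x,u)-y(t)\|^2\le L_h^2\,\ell_i(x,u,r(t))$$

for all $i$, $t$, $y,\hat y\in\mathcal Y_i$ and $(x,u)\in\mathcal Z_i$.

For a horizon $N\ge1$ and $y\in\mathcal Y_i$, the tracking problem of agent $i$ is

$$W_i(x,t,y)=\min_{u(\cdot)}\sum_{k=0}^{N-1}\ell_i(x(k),u(k),r(t+k))+V_i^{\mathrm f}(x(N),r(t+N)) \tag{3}$$

subject to $x(0)=x$, the dynamics, $(x(k),u(k))\in\mathcal Z_i$ and $x(N)\in\mathcal X_i^{\mathrm f}(r(t+N))$. The terminal cost is continuous and non-negative, and the terminal sets are compact.

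**Assumption 2.** There are $c_{\mathrm u}\ge1$ and $\epsilon>0$ such that the following holds for all $i$, $t$ and $y\in\mathcal Y_i$.

1. For $x\in\mathcal X_i^{\mathrm f}(r(t))$, there is $u$ with $(x,u)\in\mathcal Z_i$, $x^+=f_i(x,u)\in\mathcal X_i^{\mathrm f}(r(t+1))$ and $V_i^{\mathrm f}(x^+,r(t+1))\le V_i^{\mathrm f}(x,r(t))-\ell_i(x,u,r(t))$.
2. If $\|x-x^{\mathrm r}(t)\|_{Q_i}\le\epsilon$, then (3) is feasible and $W_i(x,t,y)\le c_{\mathrm u}\|x-x^{\mathrm r}(t)\|_{Q_i}^2$.

Set $\lambda=(1-1/c_{\mathrm u})^{1/2}$ and fix $K\in\mathbb N$ with $2\sqrt{c_{\mathrm u}}\lambda^K\le1$. By discarding short periods, we may assume

$$T_0\ge16DKL_g\sqrt{c_{\mathrm u}}/\epsilon. \tag{4}$$

Next, we specify the trajectories with which the closed loop is compared. They need not be periodic.

**Assumption 3.** For each agent, $\mathcal B_i$ is a non-empty set of constraint-admissible output trajectories. There is $c_{\mathrm z}\ge0$ such that, for all $z_i\in\mathcal B_i$, $T\in\mathcal T$ and $s\ge T/4$, some $q_i\in\mathcal Y_{T,i}$ satisfies $\|q_i(t)-z_i(t)\|\le c_{\mathrm z}/T$ for $t\in\mathbb I_{s:s+T/2-1}$.

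The benchmark is $E_\tau^*=\inf\{E_\tau(z)\mid z\in\prod_i\mathcal B_i\}$. It may use all costs of all links, including future ones. We call the goal *achievable* if $E_\tau^*\to0$.

**Remark 1.** Consider a controllable linear agent of order $n_i$ with $y_i=(x_i,u_i)$. Let $\mathcal Z_i'\subset\operatorname{int}\mathcal Z_i$ be compact and convex with $0$ in its interior, and let $\mathcal Y_{T,i}$ contain all $T$-periodic trajectories in $\mathcal Z_i'$. Assumptions 1 and 2 hold with terminal equality constraints and $N\ge n_i$.

For large $T_0$, Assumption 3 holds for the set of *all* trajectories in $\mathcal Z_i'$. To see this, multiply $z_i$ by a cut-off that equals one on the given piece and has linear ramps of length $T/8$. This violates the dynamics by $O(1/T)$ per step. A dead-beat correction of size $O(1/T)$ gives a trajectory from $0$ to $0$ that is shorter than $T$. Scale it by $1-O(1/T)$ so that it lies in $\mathcal Z_i'$, and repeat it periodically.

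We now describe the negotiation. Fix $T\in\mathcal T$, let $M=T/4$, and let the start time $b$ be a multiple of $M$. For $k\ge0$, define

$$\beta_k(t)=\max\{0,\,1-|t-b-kM|/M\},\qquad s_k=b+(k-2)M.$$

Then $\sum_k\beta_k(t)=1$ for $t\ge b$, and $\sum_{t\in\mathbb Z}\beta_k(t)=M$.

At every multiple $s$ of $M$, the two ends of link $e$ compute the same forecasts $\hat V_e^{t|s}\in\mathcal W$ for $t\in\mathbb I_{s:s+3M-1}$. For $k\ge2$, the $k$-th plan approximately minimises

$$F_k(\pi)=\sum_t\beta_k(t)\sum_{e=\{i,j\}}\hat V_e^{t|s_k}(\pi_i(t),\pi_j(t))$$

over $\prod_i\mathcal Y_{T,i}$. Starting from any $\pi_i=\zeta_i\in\mathcal Y_{T,i}$, the agents perform the accelerated gradient steps

$$w_i=(1-\theta)\pi_i+\theta\zeta_i,\qquad\zeta_i^+=P_{\mathcal Y_{T,i}}\Big(\zeta_i-\frac{\nabla_iF_k(w)}{\theta Ld_i}\Big),\qquad\pi_i^+=(1-\theta)\pi_i+\theta\zeta_i^+, \tag{5}$$

with $\theta=2/(l+2)$ in step $l\in\mathbb I_{0:M-1}$. One step requires only that each agent sends $w_i$ to its neighbours.

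**Algorithm 1** (fixed period). Given initial references $a_i\in\mathcal Y_i$, set $\pi_i^0=\pi_i^1=a_i$. At each time $t\ge b$, all agents do the following in parallel.

1. For the $k\ge2$ with $t\in\mathbb I_{s_k:s_k+M-1}$, perform step $t-s_k$ of (5). After the last step, store the result as $\pi_i^k$.
2. Form the artificial reference $y_i^t=\sum_k\beta_k(t)\pi_i^k\in\mathcal Y_i$.
3. Solve (3) for $x_i(t)$ and the reference $y_i^{K\lfloor t/K\rfloor}$, and apply the first optimal input.

Each plan is complete before its weight becomes positive. If Algorithm 1 is used on its own, we take $b=0$. It accepts any forecasts, whose accumulated error we denote by

$$\Phi_T(\tau)=\frac M{|\mathcal E|}\sum_e\ \sum_{s\in M\mathbb N_0,\ s<\tau}\ \max_{t\in\mathbb I_{s:s+3M-1}}\|\hat V_e^{t|s}-V_e^t\|_{\mathbb B}.$$

The following rule needs no model. Choose integers $\kappa_n\le n$ with $\kappa_n\to\infty$ and finite partitions $\mathcal P_n$ of $\mathcal W$ whose largest cell diameter tends to zero. Let both change so slowly that $|\mathcal P_n|^{\kappa_n}\le2^n$. The $n$-th *epoch* is $\mathbb I_{4^n:4^{n+1}-1}$. For a time $s$ in this epoch, the *context* of $s$ on link $e$ is the list of cells of $\mathcal P_n$ containing $V_e^{s-\kappa_n},\dots,V_e^{s-1}$.

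**Definition 3** (forecast by analogues). If $3M\le H+1$, the forecasts are the previewed costs. Otherwise, let $s'\le s-3M$ be the latest multiple of $M$ with the same epoch and context as $s$, and set $\hat V_e^{s+l|s}=V_e^{s'+l}$ for $l\in\mathbb I_{0:3M-1}$. If there is no such $s'$, the forecasts are zero.

Finally, the agents select the period themselves. They take the longest one for which the forecasts would have been accurate enough so far.

**Algorithm 2** (self-selected period). Fix $n_0$ with $2^{n_0}\ge\max\{m,T_0^2\}$. Until time $4^{n_0}$, track $y_i^t=a_i$. Divide each epoch $n\ge n_0$ into *stages* of length $2^n$. For the stage starting at $b$, let $T(b)$ be the largest $T\in\mathcal T$ with

$$T^2\le2^n\qquad\text{and}\qquad\Phi_T(b-2^{n+1})\le b/T^2, \tag{6}$$

or $T_0$ if there is none. During the stage, run Algorithm 1 with period $T(b)$ and start time $b$. Its initial references are the references $y_i^b$ reached at the end of the preceding stage, or $a_i$ in the first stage. All forecasts are those of Definition 3.

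**Remark 2.** By time $b-2^n$, each link can compute its share of $\Phi_T(b-2^{n+1})$ from its own history, for every candidate $T$. These numbers are forwarded with the regular messages and reach all agents within $m\le2^n$ steps. Hence, all agents select the same period. Algorithm 2 needs an upper bound on $m$ for this purpose, and its memory and message length may grow over time. In Algorithm 1, a message is one $T$-periodic trajectory, and $m$ need not be known.

## 4. Analysis of the closed loop

Throughout this section, Assumptions 1–3 and (4) hold, and $W_i(x_i(0),0,a_i)\le\epsilon^2$ for all $i$. The letter $C$ denotes constants that depend only on $D,L,L_g,L_h,c_{\mathrm u},\epsilon,c_{\mathrm z},K$ and $T_0$. We write $\bar y_i(t)=y_i^t(t)$ for the current value of the artificial reference, and $\delta_t=\max_i\|y_i^{t+1}-y_i^t\|_\infty$. While period $T$ is in use, the definition of $\beta_k$ gives

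$$\delta_t\le2D/M=8D/T. \tag{7}$$

We begin with feasibility, which does not depend on the quality of the forecasts or plans.

**Theorem 1.** Under Algorithm 1 or 2, problem (3) is feasible at all times, and all agents satisfy their constraints. Moreover,

$$E_\tau(y)\le E_\tau(\bar y)+C\Big(\frac1\tau+\frac1\tau\sum_{t<\tau}\delta_t^2\Big)^{1/2}. \tag{8}$$

*Proof.* Fix an agent. Suppose that the reference is kept for one step. Shifting the optimal input and appending the input from Assumption 2(1) shows that (3) remains feasible and that $W_i$ decreases by at least the applied stage cost $\ell_i$.

If $W_i\le\epsilon^2$, then $\|x_i-x^{\mathrm r}\|_{Q_i}^2\le\ell_i\le W_i\le\epsilon^2$. Assumption 2(2) gives $W_i\le c_{\mathrm u}\ell_i$. Hence, $\sqrt{W_i}$ contracts by the factor $\lambda$ in each step while the reference is kept.

Let $\omega_l=W_i(x_i(lK),lK,y_i^{lK})^{1/2}$ and $\Delta_l=\sum_{t=lK}^{lK+K-1}\delta_t$. By (4) and (7), $L_g\Delta_l\le\epsilon/(2\sqrt{c_{\mathrm u}})$. Suppose that $\omega_l\le\epsilon$, as is true for $l=0$. At time $(l+1)K$, the $Q_i$-distance between the state and the new reference state is at most

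$$\lambda^K\omega_l+L_g\Delta_l\le\epsilon/\sqrt{c_{\mathrm u}}\le\epsilon.$$

Thus, (3) is feasible for the new reference, and

$$\omega_{l+1}\le\omega_l/2+\sqrt{c_{\mathrm u}}L_g\Delta_l\le\epsilon.$$

Feasibility and constraint satisfaction follow by induction.

Squaring gives $\omega_{l+1}^2\le\omega_l^2/2+2c_{\mathrm u}L_g^2\Delta_l^2$. Therefore,

$$\sum_{lK<\tau}\omega_l^2\le2\epsilon^2+4c_{\mathrm u}L_g^2K\sum_{t<\tau}\delta_t^2.$$

For $t\in\mathbb I_{lK:lK+K-1}$, Assumption 1 gives $\|y_i(t)-\bar y_i(t)\|\le L_h\omega_l+\sum_{s=lK}^{t-1}\delta_s$. Consequently, every agent satisfies

$$\sum_{t<\tau}\|y_i(t)-\bar y_i(t)\|^2\le C\Big(1+\sum_{t<\tau}\delta_t^2\Big).$$

Since $\sum_id_i=2|\mathcal E|$, the first inequality in (2) and Minkowski's inequality yield (8). ∎

The first part of the proof also shows that the condition on the initial state is mild. If (3) is merely feasible for $a_i$, then tracking $a_i$ makes the stage costs summable. Hence $W_i\to0$, and the condition holds after finitely many steps.

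Next, we show that the faded plans are almost as good as any trajectory chosen in hindsight.

**Lemma 1.** Let Algorithm 1 run with period $T$ on $\mathbb I_{b:b'-1}$. Then, for all $z\in\prod_i\mathcal B_i$,

$$\begin{aligned}\sum_{t=b}^{b'-1}V^t(\bar y(t))\le{}&\sum_{t=b}^{b'-1}\Big(\sqrt{V^t(z(t))}+\frac{\sqrt Lc_{\mathrm z}}T\Big)^2+2\big(\Phi_T(b')-\Phi_T(b)\big)\\&+\frac{1024LD^2(b'-b)}{T^2}+T.\end{aligned} \tag{9}$$

*Proof.* Use the norm $\|\pi\|_d^2=\sum_id_i\sum_{t=0}^{T-1}\|\pi_i(t)\|^2$. The support of $\beta_k$ contains each residue modulo $T$ at most once, and $\beta_k\le1$. Hence, $F_k$ is convex and

$$F_k(\pi')\le F_k(\pi)+\nabla F_k(\pi)^\top(\pi'-\pi)+\tfrac L2\|\pi'-\pi\|_d^2.$$

Iteration (5) is the accelerated projected gradient method in this norm. For such a function on a closed convex set, $M$ steps from $\pi_0$ leave an optimality gap of at most $2L\|\pi_0-\pi^*\|_d^2/(M+1)^2$, where $\pi^*$ is a minimiser (Auslender and Teboulle, 2006; Tseng, 2010). The squared diameter of $\prod_i\mathcal Y_{T,i}$ is at most $32|\mathcal E|MD^2$. Thus,

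$$F_k(\pi^k)-\min F_k\le64LD^2|\mathcal E|/M. \tag{10}$$

Call $k$ *complete* if $k\ge2$ and $b+(k+1)M\le b'$. For such $k$, let $q$ be given by Assumption 3 with $s=b+(k-1)M$. On $\prod_i\mathcal Y_{T,i}$, the functions $F_k(\pi)/|\mathcal E|$ and $\sum_t\beta_k(t)V^t(\pi(t))$ differ by at most $\varphi_k=\Phi_T(s_k+M)-\Phi_T(s_k)$. Together with (10), this gives

$$\sum_t\beta_k(t)V^t(\pi^k(t))\le\sum_t\beta_k(t)V^t(q(t))+2\varphi_k+\frac{64LD^2}M. \tag{11}$$

On the support of $\beta_k$, (2) gives $\sqrt{V^t(q(t))}\le\sqrt{V^t(z(t))}+\sqrt Lc_{\mathrm z}/T$.

By convexity, $V^t(\bar y(t))\le\sum_k\beta_k(t)V^t(\pi^k(t))$. Sum this over $t\in\mathbb I_{b:b'-1}$. At most four indices that are not complete contribute, each by at most $M$. There are at most $(b'-b)/M$ complete indices, and their $\varphi_k$ sum to at most $\Phi_T(b')-\Phi_T(b)$. Applying (11) to them and using $\sum_k\beta_k\le1$ proves (9). ∎

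This already gives a finite-time guarantee for a fixed period.

**Theorem 2.** Under Algorithm 1, for every goal, all forecasts and all $\tau\ge1$,

$$E_\tau(y)\le E_\tau^*+\sqrt{\frac{2\Phi_T(\tau)}\tau}+C\Big(\frac1T+\sqrt{\frac T\tau}\Big).$$

*Proof.* Take $b=0$ and $b'=\tau$ in (9), divide by $\tau$, and take square roots. By Minkowski's inequality, the first sum contributes at most $E_\tau(z)+\sqrt Lc_{\mathrm z}/T$. Take the infimum over $z$, and apply (7) and (8). ∎

The next lemma bounds the forecast error by the entropy. It involves only the entropies of individual links, although a cooperative trajectory may depend on the costs of all links.

**Lemma 2.** For every $T\in\mathcal T$, the forecasts of Definition 3 satisfy

$$\limsup_{\tau\to\infty}\Phi_T(\tau)/\tau\le3T\eta.$$

*Proof.* It suffices to treat one link with $\eta_e<\infty$ and $3M>H+1$. Let $\varphi(s)$ be the maximum in the definition of $\Phi_T$ for this link. In the following, $s$ ranges over multiples of $M$.

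*A stationary limit.* Choose $\tau_l\to\infty$ along which the average of $\varphi(s)$ over $s<\tau_l$ tends to its upper limit. After passing to a subsequence, the empirical distributions of $S^sv_e$, $s<\tau_l$, converge weakly to an $S^M$-invariant measure $\nu$. Then $\mu=M^{-1}\sum_{j=0}^{M-1}S^j\nu$ is one of the limit points in Definition 2.

Under $S^M$, each of the measures $\nu,S\nu,\dots,S^M\nu=\nu$ is a factor of the preceding one, so they all have the same entropy. Entropy is affine in the measure, and $\mathrm{ent}(\mu,S^M)=M\,\mathrm{ent}(\mu,S)$ (Walters, 1982). Hence,

$$\mathrm{ent}(\nu,S^M)\le M\eta_e.$$

*A good predictor for the limit.* Fix $\gamma>0$ and a finite Borel partition of $\mathcal W$ with cells of diameter at most $\gamma$. Under $\nu$, consecutive blocks of $M$ cell labels form a stationary process with entropy rate at most $M\eta_e$. Thus, there is a multiple $\kappa$ of $M$ such that the conditional entropy of the next $3M$ labels, given the first $\kappa$, is at most $3M\eta_e+\gamma$.

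Every probability vector $(P_a)$ satisfies

$$1-\max_aP_a\le-\ln\max_aP_a\le-\sum_aP_a\ln P_a.$$

Guessing the most likely continuation therefore fails with probability at most $3M\eta_e+\gamma$. Replace each guessed label by a cost from its cell. Since $\mathcal W$ has diameter at most one, this predictor has expected error at most $3M\eta_e+2\gamma$, measured in the maximum of $\|\cdot\|_{\mathbb B}$ over the $3M$ entries.

The predictor is a finite linear combination of indicator functions. Approximate these in $L^1(\nu)$ by continuous functions. We obtain a continuous map $G$ from $\mathcal W^\kappa$ to $3M$-tuples of continuous functions on $\mathbb B$, with expected error at most $3M\eta_e+3\gamma$. Define

$$\psi(s)=\big\|G(V_e^{s-\kappa},\dots,V_e^{s-1})-(V_e^s,\dots,V_e^{s+3M-1})\big\|.$$

By weak convergence, the average of $\psi(s)$ over $\kappa\le s<\tau_l$ has a limit of at most $3M\eta_e+3\gamma$.

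*Comparison with the analogues.* The map $G$ is uniformly continuous. In all sufficiently late epochs, equal contexts therefore give values of $G$ that differ by at most $\gamma$. If $s$ lies in such an epoch and has an analogue $s'$, then

$$\varphi(s)\le\psi(s)+\gamma+\psi(s').$$

Among any four times with the same epoch and context, the first precedes the last by at least $3M$. This has two consequences. First, each $s'$ is the analogue of at most three times. Second, at most three times per context have no analogue. The latter amounts to at most $3\cdot2^n$ times in epoch $n$, and hence to $O(\sqrt\tau)$ times before $\tau$.

It follows that the limit of the averages of $\varphi$ is at most $4(3M\eta_e+3\gamma)+\gamma$. Letting $\gamma\to0$ gives $12M\eta_e=3T\eta_e$. ∎

With these forecasts, Algorithm 1 has a long-run excess error of at most $\sqrt{6T\eta}+C/T$. If a positive upper bound on $\eta$ is known, a fixed period thus suffices for the cube root of that bound. The main result shows that no such knowledge is needed.

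**Theorem 3.** Under the standing assumptions of this section, Algorithm 2 satisfies

$$\limsup_{\tau\to\infty}\big(E_\tau(y)-E_\tau^*\big)\le C\min\Big\{\eta^{1/3},\frac1{H+1}\Big\}$$

for every cooperative goal. The constant $C$ does not depend on $m$, the graph, $\eta$ or $H$. In particular, $E_\tau(y)\to0$ for every achievable goal with $\eta=0$, even without preview.

*Proof.* Let $X=\max\{4(H+1)/3,(3\eta)^{-1/3}\}$, which may be infinite. It suffices to prove the bound $C/X$. If $X\le2T_0$, this follows from $E_\tau(y)\le1$.

Otherwise, fix any $T_*\in\mathcal T$ with $T_0<T_*<X$. Either $\Phi_{T_*}=0$ because of the preview, or Lemma 2 gives

$$\limsup_{\tau\to\infty}\Phi_{T_*}(\tau)/\tau\le3T_*\eta<T_*^{-2}.$$

In both cases, $T_*$ satisfies (6) from some stage $b_*$ on. For $b\ge b_*$, we therefore have $T(b)\ge T_*$, and $T(b)$ itself satisfies (6).

Sum (9) over the stages between $b_*$ and $\tau$, cutting off the last one at $\tau$. The times before $b_*$ contribute at most $b_*$. A full stage in epoch $n$ has length $2^n$ and period at most $2^{n/2}$, so the last terms of (9) sum to $o(\tau)$.

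It remains to bound the forecast errors. Fix $T\ge T_*$, and let $b<\tau$ be the start of the last stage that uses $T$. Let $n$ be its epoch. The function $\Phi_T$ is non-decreasing and grows by at most $M$ in $M$ steps. Its increments over all stages that use $T$ thus sum to at most

$$\Phi_T(b+2^n)\le\Phi_T(b-2^{n+1})+3\cdot2^n\le\frac\tau{T^2}+3\sqrt\tau,$$

where we used (6) and $4^n\le b<\tau$. Only $O(\log\tau)$ periods are used before $\tau$, and the sum of $T^{-2}$ over $T\in\mathcal T$ with $T\ge T_*$ is $\frac43T_*^{-2}$.

Altogether, uniformly in $z$,

$$\sum_{t<\tau}V^t(\bar y(t))\le\sum_{t<\tau}\Big(\sqrt{V^t(z(t))}+\frac{\sqrt Lc_{\mathrm z}}{T_*}\Big)^2+\frac{C\tau}{T_*^2}+o(\tau).$$

Hence, $E_\tau(\bar y)\le E_\tau^*+C/T_*+o(1)$. Since $\delta_t\le8D/T_*$ for $t\ge b_*$, inequality (8) gives the same bound for $E_\tau(y)$ with a larger $C$.

If $X$ is finite, choose $T_*\ge X/2$. If it is infinite, let $T_*\to\infty$. ∎

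## 5. Example: Synchronisation

We now use synchronisation tasks to show that Theorem 3 cannot be improved. All agents are

$$x_i(t+1)=u_i(t),\qquad y_i=(x_i,u_i),\qquad\mathcal Z_i=[-2,2]^2,\qquad x_i(0)=0. \tag{12}$$

They satisfy Assumptions 1–3 by Remark 1, with $\mathcal Z_i'=[-1,1]^2$. All costs below belong to $\mathcal W$ with $D=2\sqrt2$ and $L=1$. Thus, the constant in Theorem 3 is the same for all these examples.

A *centralised controller with preview $H$* is any rule that satisfies the constraints and determines all inputs at time $t$ from the costs of all links up to time $t+H$.

**Theorem 4.** For all $\bar\eta>0$ and $H\in\mathbb N_0$, there are a network of agents (12) and a family of goals with the following properties. Every goal has $E_\tau^*=0$ for all $\tau$ and $\eta_e\le\bar\eta$ on every link. For every centralised controller with preview $H$, some goal in the family gives

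$$\limsup_{\tau\to\infty}E_\tau(y)\ge\frac1{100}\min\Big\{\bar\eta^{1/3},\frac1{H+1}\Big\}.$$

*Proof.* Let $r=\lceil\max\{H+1,\bar\eta^{-1/3}\}\rceil$. The graph is a star with centre $0$ and leaves $1,\dots,r^2$. Round $k$ consists of the $2r$ steps starting at $t_k=2rk$. It has a set point $\sigma_k$, where $\sigma_0=0$ and $\sigma_k\in\{-1,1\}$ for $k\ge1$, and a leader $j_k=1+(k\bmod r^2)$. In round $k$, the cost of link $\{0,j\}$ is

$$V_j^t=\tfrac1{64}\big[(x_0-x_j)^2+\alpha(t)(u_j-x_j)^2+\chi_j(t)(x_j-\sigma_k)^2\big].$$

Here, $\alpha(t)=0$ in the last step of the round, and $\alpha(t)=1$ otherwise. Moreover, $\chi_j(t)=1$ if $j=j_k$ and $t\ge t_k+r$, and $\chi_j(t)=0$ otherwise. The agents should thus agree and stand still during a round, at a set point that one leaf is given in the second half.

The trajectory with $x_i(t)=\sigma_k$ throughout round $k$ has zero cost, so $E_\tau^*=0$. After the first round, each link's cost sequence has period $2r^3$, apart from one free sign per period. Counting words gives $\eta_e\le(\ln2)/(2r^3)\le\bar\eta$.

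Let $\xi(t)$ be the mean state of the leaves. We have

$$\sum_j(x_0-x_j)^2\ge\sum_j(\xi-x_j)^2\ge(\xi-x_{j_k})^2.$$

Together with Jensen's inequality for the second term of the cost, this gives

$$64\sum_jV_j^t\ge\alpha(t)r^2\big(\xi(t+1)-\xi(t)\big)^2+\tfrac12\chi_{j_k}(t)\big(\xi(t)-\sigma_k\big)^2. \tag{13}$$

Draw the signs independently and uniformly. For $k\ge1$, the state $\xi(t_k)$ depends only on costs up to time $t_k-1+H<t_k+r$, so it is independent of $\sigma_k$. With probability at least $1/2$, we have $|\xi(t_k)-\sigma_k|\ge1$. In this event, there are two cases.

- If $|\xi(t)-\xi(t_k)|\ge1/2$ at some time in the round, the first terms in (13) sum to at least $r^2/(4\cdot2r)=r/8$, by the Cauchy–Schwarz inequality.
- Otherwise, $|\xi(t)-\sigma_k|\ge1/2$ throughout the round, and the second terms sum to at least $r/8$.

The expected sum of the left-hand side of (13) over a round is therefore at least $r/16$. Dividing by $64\cdot2r\cdot r^2$ gives

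$$\liminf_{\tau\to\infty}\mathbb E\big[E_\tau(y)^2\big]\ge\frac1{2048r^2}.$$

Since $E_\tau\le1$, the reverse Fatou lemma gives the same lower bound for $\mathbb E[\limsup_\tau E_\tau(y)^2]$. Hence, some sign sequence has $\limsup_\tau E_\tau(y)\ge1/(46r)$. The claim follows from $r\le2\max\{H+1,\bar\eta^{-1/3}\}$. ∎

Theorem 4 uses a specially constructed source. The last result shows that no finite-valued stationary source of positive entropy permits exact cooperation in general. It uses the classical fact that bounded inversion of a non-minimum-phase system depends on the future of the target (Devasia et al., 1996).

**Theorem 5.** Let $\sigma(t)$ be a stationary process with values in $\mathbb I_{0:J-1}$ and positive entropy rate. For two agents (12) and $\varrho=2J$, consider the goal

$$V^t=\tfrac1{64}\Big[(x_1-x_2)^2+\Big(x_1-\frac{u_1+\sigma(t)}\varrho\Big)^2\Big].$$

Every realisation has $E_\tau^*=0$ for all $\tau$. However, every centralised controller with finite preview has $\limsup_\tau E_\tau(y)>0$ with positive probability.

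*Proof.* Let $\xi(t)=\sum_{k\ge0}\varrho^{-k-1}\sigma(t+k)\in[0,1/2)$. Then $\xi(t)=(\xi(t+1)+\sigma(t))/\varrho$, so $x_1=x_2=\xi$ has zero cost.

For a controller with preview $H$, define $g(t)=x_1(t)-(x_1(t+1)+\sigma(t))/\varrho$. Since $x_1$ is bounded, iteration gives

$$x_1(t)-\xi(t)=\sum_{k\ge0}\varrho^{-k}g(t+k). \tag{14}$$

For $t\ge1$, the state $x_1(t)$ is a function of the symbols before time $t+H$. So is

$$A(t)=\varrho^{H+1}\Big(x_1(t)-\sum_{k<H}\varrho^{-k-1}\sigma(t+k)\Big)=\sigma(t+H)+\xi(t+H+1)+\varrho^{H+1}\big(x_1(t)-\xi(t)\big).$$

If $|x_1(t)-\xi(t)|<\varrho^{-H-1}/4$, then $\lfloor A(t)+1/4\rfloor=\sigma(t+H)$. The conditional entropy of $\sigma(t+H)$ given its past is at least the entropy rate. By Fano's inequality, this guess is wrong with a probability that is bounded away from zero, uniformly in $t$. Thus, $\mathbb E|x_1(t)-\xi(t)|^2\ge c$ for some $c>0$ and all $t\ge1$.

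By (14) and the Cauchy–Schwarz inequality, $|x_1(t)-\xi(t)|^2\le2\sum_k\varrho^{-k}g(t+k)^2$. As $g$ is bounded, averaging gives

$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\,g(t)^2\ge c/4.$$

Since $V^t\ge g(t)^2/64$, the reverse Fatou lemma completes the proof. ∎

## 6. Conclusion

Artificial periodic references can serve goals that have no period. For smooth convex link costs, and under tracking assumptions that are uniform in the period, they give a distributed MPC scheme with one communication per time step and a long-run excess error of order at most $\min\{\eta^{1/3},1/(H+1)\}$. No centralised controller achieves a better order uniformly over networks. For cooperation in time average, a common period or signal model can thus be replaced by zero entropy on each link.

The guarantees concern averages over time and links, and they do not imply the pointwise convergence sought in the periodic theory. Theorem 3 is asymptotic and gives no bound on the time needed to learn the forecasts. The network in Theorem 4 grows as the error decreases, so the optimal dependence on $\eta$ for a fixed graph is not determined here. Hard coupling constraints also remain open.
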